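# How Much Randomness Does Efficient Calibrated Forecasting Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecaster facing an adversarial sequence can meet any continuous notion of calibration without randomizing, but it must then solve an intractable fixed-point problem. With randomization it can be efficient. We determine how much randomness efficiency requires, on every compact outcome space. For Lipschitz notions of calibration, the miscalibration attainable with $\log_2 k$ random bits per round is governed by $r_k/k$, where $r_k$ is the radius at which $k$ balls cover the space. For a bounded real outcome, the rate $1/\sqrt T$ costs $\frac14\log_2T\pm O(\log\log T)$ bits per round. The upper bound comes from a new half-space oracle, which also handles combined objectives and no-regret recalibration. The lower bound is unconditional for all forecasters that access the calibration objective through its values and derivatives.

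## 1 Introduction

Forecasts often reach people who react to them. Load forecasts move electricity bids, and fraud scores are studied by those they are meant to catch. In such settings a calibration guarantee should hold for every sequence of outcomes. Randomization is the classical way to obtain one, but it helps only while the draw is hidden from whoever influences the outcome. A deterministic forecast needs no secrecy.

Marx, Kuleshov and Ermon (2025) showed that determinism is possible in great generality. On any compact outcome space, any bounded, consistent and continuous notion of calibration can be met at rate $1/\sqrt T$. Their forecaster calls a half-space oracle that is intractable in general, and their gradient-based substitute, ORCA, does not guarantee calibration. If the forecaster may randomize freely, efficient oracles exist (Noarov et al., 2023; Zhang et al., 2025; Farina and Perdomo, 2026). *How close to deterministic can an efficient, general-purpose calibrated forecaster be?*

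In this work we answer this question for every compact metric space, up to a doubly logarithmic number of bits. Table 1 gives the answer for regression and classification.

| Outcome space | Lipschitz in the forecast | Continuous in the forecast |
|---|---|---|
| $[0,1]$ | $\frac14\log_2T$ | $\frac13\log_2T$ |
| $[0,1]^q$ | $\frac{q}{2q+2}\log_2T$ | $\frac{q}{q+2}\log_2T$ |
| $N$ labels | $\log_2\min\{N,\sqrt T\}$ | $\log_2\min\{N,T\}$ |

**Table 1.** Random bits per round that are necessary and sufficient for a polynomial-time black-box forecaster to guarantee miscalibration $O(1/\sqrt T)$. Entries are exact up to an additive $O(\log\log T)$. The objective is Lipschitz in the outcome, $q$ and the Lipschitz constants are fixed, and $N\le\mathrm{poly}(T)$.

The threshold is sharp. For any fixed $\delta>0$, a forecaster that saves $\delta\log_2T$ bits per round needs $\exp(\Omega(T^{\delta/2}))$ evaluations of the objective. The threshold also lies below what standard methods reach. On the unit interval they randomize over about $\sqrt T$ forecasts, and we show that about $T^{1/4}$ suffice.

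Our main contributions are:

1. We give a polynomial-time half-space oracle that mixes $O(k)$ forecasts and has error $r_k/k$, up to a logarithmic factor.
2. We prove a matching lower bound on the total number of coin tosses. It holds even if the forecaster keeps its coins secret and reuses them across rounds.
3. We extend the oracle to simultaneous calibration objectives and no-regret recalibration.

## 2 Problem Setting

Outcomes lie in a compact metric space $(\mathcal Y,\rho)$ of diameter at most 1. Forecasts lie in the set $\Delta(\mathcal Y)$ of distributions on $\mathcal Y$, with the 1-Wasserstein distance $W$. Features lie in an arbitrary set.

**Calibration.** Following Marx et al. (2025), we represent a notion of calibration by a *payoff* $\pi(x,p,y)$ with values in a Hilbert space $\mathcal H$. The *miscalibration* after $T$ rounds is the norm of $\bar\pi_T=\frac1T\sum_{t\le T}\pi(x_t,p_t,y_t)$.

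**Covering Radii.** For an integer $k\ge1$, let
$$r_k=\min_{A\subseteq\mathcal Y,\ 1\le|A|\le k}\ \max_{y\in\mathcal Y}\rho(y,A).$$
For $[0,1]^q$ with the sup metric, $r_k=\Theta(k^{-1/q})$. For $N$ labels with the discrete metric, $r_k=1$ if $k<N$ and $r_k=0$ otherwise. An *$\varepsilon$-net* is a finite subset of $\mathcal Y$ that comes within $\varepsilon$ of every outcome.

**Blackwell Approachability.** In round $t$, let $h$ be the unit vector along the sum of past payoffs, or $0$ if that sum vanishes. Put
$$S(p,y)=\langle h,\pi(x_t,p,y)\rangle .$$
A *lottery* is a finitely supported distribution over forecasts. Suppose each forecast is drawn from a lottery $\lambda$ with
$$\max_{y\in\mathcal Y}\ \mathbb E_{p\sim\lambda}S(p,y)\le\gamma. \tag{1}$$
Then Blackwell's (1956) argument bounds the expected miscalibration by $\gamma+1/\sqrt T$. A *half-space oracle* is a procedure that finds such a lottery. Marx et al. prove that some single forecast satisfies (1) with $\gamma=0$, so the only obstacle to determinism is computational.

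## 3 The Forecasting Game with Limited Randomness

Fix $L\in[1,\infty]$. We call a payoff *admissible* if it meets three conditions.

**Condition 1 (Consistency).** $\mathbb E_{y\sim p}\,\pi(x,p,y)=0$.

**Condition 2 (Regularity in the outcome).** $\|\pi(x,p,y)-\pi(x,p,y')\|\le\rho(y,y')$.

**Condition 3 (Regularity in the forecast).** $\|\pi(x,p,y)-\pi(x,p',y)\|\le L\,W(p,p')$. For $L=\infty$ we require only continuity in $p$.

Conditions 1 and 2 imply $\|\pi\|\le1$, so the theorem of Marx et al. covers every admissible payoff. Condition 2 is the assumption under which they analyze ORCA's discretization of the outcomes.

**Examples.** Their general recipe $c(x,p)\otimes(\mathbb E_pw-w(y))$ is admissible after rescaling whenever $c$ is bounded and Lipschitz in $p$, and $w$ is Lipschitz. This includes moment matching, decision calibration with Lipschitz utilities and softmax responses, and smoothed distribution calibration.

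> **Procedure 1: Forecasting with queries and coins.** For $t=1,\dots,T$:
> 1. Nature announces features $x_t$.
> 2. Forecaster queries the payoff, tosses fair coins, and selects $p_t$.
> 3. Nature selects $y_t$ without seeing this round's tosses.
> 4. The forecast, outcome and payoff are revealed.

Forecaster knows $\mathcal Y$, $L$ and $T$, and treats the payoff as a black box. A *query* at $p$ returns the function $\pi(x_t,p,\cdot)$. Our lower bound allows it to return the whole germ of the payoff at $p$, which includes any derivatives. We assume that each round ends with probability one, whatever answers are given. Running time counts operations on real numbers and on vectors in $\mathcal H$.

**Definition 3.1.** A *$(Q,b)$-forecaster* makes at most $Q$ queries per round. Against every admissible payoff and every strategy of Nature, it tosses at most $bT$ coins in expectation over the whole game.

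When $b=0$, Nature can compute $p_t$ before choosing $y_t$, and we recover the game of Marx et al.

## 4 The Randomness Needed to Win the Forecasting Game

We now state the main results. All proofs are in Appendix A.

### 4.1 A Threshold on Every Compact Space

Both of our bounds are expressed through the function
$$\Psi(k)=r_k\cdot\min\Big\{\frac Lk,\ \frac1{\sqrt k}\Big\}.$$

**Proposition 4.1 (Upper bound).** *Let $M\ge1$ be an integer, let $0<\varepsilon\le1$, and suppose we are given an $\varepsilon$-net with $N$ points. In each round, Algorithm 1 runs in time $\mathrm{poly}(N,M,1/\varepsilon)$, draws from a lottery on at most $3M+4$ forecasts, and tosses at most $\log_2M+6$ coins in expectation. For every admissible payoff and every strategy of Nature,*
$$\mathbb E\|\bar\pi_T\|\le\frac1{\sqrt T}+2\varepsilon+34\,\Psi(M)\ln(eN).$$

**Proposition 4.2 (Lower bound).** *Let $D=\lceil\log_2(T(Q+1))+b\rceil+10$, and let $K\ge5000\cdot2^bD^2$ be an integer. For every $(Q,b)$-forecaster there are a scalar admissible payoff and a strategy of Nature such that*
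$$\mathbb E\,\bar\pi_T\ge\Psi(K)/3 .$$
*The payoff uses no features, and Nature observes only past forecasts.*

The hard payoff hides a long chain of random test functions, and each query uncovers at most one new link. At any forecast that Forecaster can find, the payoff selects a few tests whose expectations under that forecast are not much above zero. The tests are nearly orthogonal and receive nonnegative weights, so the tests selected at different forecasts cannot cancel. Nature can therefore choose an outcome that is correlated with their average. Only the unpredictability of the forecast limits this correlation.

Together the two propositions locate the threshold. Define
$$k^*(\varepsilon)=\min\{k:\Psi(k)\le\varepsilon\}.$$

**Theorem 4.3.** *Let $\mathcal Y$ be any compact metric space of diameter at most 1. Let $L\in[1,\infty]$, $T\ge2$ and $T^{-1/2}\le\varepsilon\le1$.*

*(a) Given an $\varepsilon$-net with $N$ points, a forecaster running in time $\mathrm{poly}(N,T)$ guarantees $\mathbb E\|\bar\pi_T\|\le4\varepsilon$ for all admissible payoffs with*
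$$b\le\log_2k^*(\varepsilon)+2\log_2\ln(eN)+O(1).$$

*(b) Let $A\ge1$. If a $(Q,b)$-forecaster guarantees $\mathbb E|\bar\pi_T|\le A\varepsilon$ for all scalar admissible payoffs, then*
$$b\ge\log_2k^*(\varepsilon)-2\log_2\log_2(T(Q+1))-2\log_2A-O(1).$$

*The implied constants are absolute.*

On $[0,1]^q$ we have $k^*(\varepsilon)=\Theta(\varepsilon^{-q/(q+1)})$ for fixed finite $L$, and $k^*(\varepsilon)=\Theta(\varepsilon^{-2q/(q+2)})$ for $L=\infty$. With $N$ labels the corresponding values are $\Theta(\min\{N,\varepsilon^{-1}\})$ and $\Theta(\min\{N,\varepsilon^{-2}\})$. Setting $\varepsilon=T^{-1/2}$ gives Table 1.

Solving (b) for $Q$ gives the bound $\exp(\Omega(T^{\delta/2}))$ stated in the introduction. In particular, a deterministic gradient-based method such as ORCA needs $\exp(\Omega(T^{1/8}))$ evaluations to guarantee the rate $1/\sqrt T$ for all Lipschitz payoffs on $[0,1]$.

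### 4.2 Combined Objectives and Recalibration

Marx et al. observe that specialized oracles for different payoffs are hard to combine. Our oracle avoids this difficulty, because the direct sum of $J$ admissible payoffs, divided by $\sqrt J$, is admissible. It also handles one-sided objectives.

**Proposition 4.4.** *Let $\mathcal C\subseteq\mathcal H$ be a closed convex cone. Suppose that $\|\pi\|\le1$, that Conditions 2 and 3 hold, and that $\mathbb E_{y\sim p}\pi(x,p,y)\in\mathcal C$ for all $x,p$. With one projection onto $\mathcal C$ per round, Proposition 4.1 holds with $\mathrm{dist}(\bar\pi_T,\mathcal C)$ in place of $\|\bar\pi_T\|$.*

To recalibrate a fixed number of experts, take a bounded proper score that is Lipschitz in both arguments, such as the continuous ranked probability score on $[0,1]$. Append the excess loss over each expert to the payoff, rescale, and let $\mathcal C$ be $\{0\}$ times the nonpositive orthant. On $[0,1]$, this gives miscalibration and average regret $O(1/\sqrt T)$ for Lipschitz payoffs, using $\frac14\log_2T+O(\log\log T)$ bits per round.

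## 5 Algorithms

Our oracle generates many candidate forecasts and then rounds their uniform mixture to a small lottery. Rounding creates an error that grows with the variance of the candidates' payoffs. We choose the candidates so that they satisfy the half-space inequality with a margin proportional to the same variance. The margin then pays for the rounding.

Let $\mathcal Y_0$ be the given net. Choose up to $M$ centers in it by farthest-point traversal (Gonzalez, 1985), and assign each net point to its nearest center. Any $M+1$ points include two within distance $2r_M$. Hence every net point is within $2r_M$ of a center, and the resulting *cells* have diameter at most $\ell=4r_M$.

For a fully supported $\nu\in\Delta(\mathcal Y_0)$ and a function $f$ on $\mathcal Y_0$, define the *residual*
$$R_\nu f(y)=f(y)-\mathbb E_\nu[f\mid\text{the cell of }y].$$
The residual of a 1-Lipschitz function is at most $\min\{\ell,1\}$ in absolute value. If $\ell=0$, all residuals vanish, and we read their quotients by $\ell$ as zero.

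### 5.1 Forecasts with a Margin

If the outcome is known to be drawn from $\nu$, forecasting $\nu$ gives expected payoff zero. Tilting $\nu$ within each cell does better.

**Lemma 5.1.** *Suppose $\mathbb E_{y\sim p}S(p,y)\le0$ for all $p$. Given $\nu$, set*
$$g^0=R_\nu S(\nu,\cdot),\qquad p(y)=\nu(y)\Big(1+\frac{g^0(y)}{L\ell}\Big),\qquad g=R_\nu S(p,\cdot). \tag{2}$$
*Then $p$ is a distribution, and*
$$\mathbb E_{y\sim\nu}\Big[S(p,y)+\frac{g(y)^2}{2L\ell}\Big]\le0 .$$

This is a form of extragradient step (Korpelevich, 1976; Nemirovski, 2004). Mass moves only within cells, which is cheap in Wasserstein distance. The step size can therefore be $1/(L\ell)$ instead of $1/L$.

### 5.2 Rounding to a Small Lottery

The margin concerns only the residuals, so the rounding must preserve the cell averages exactly.

**Lemma 5.2.** *Let $n\ge M$, let $u_1,\dots,u_n\in\mathbb R^M$, and let $a_{iy}\in[-\frac14,\frac14]$ for $i\le n$ and $y\in\mathcal Y_0$. A deterministic polynomial-time algorithm finds a probability vector $\lambda$ with at most $3M+4$ nonzero entries such that $\sum_i\lambda_iu_i=\frac1n\sum_iu_i$ and, for every $y$,*
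$$\sum_i\lambda_ia_{iy}\le\frac1n\sum_i\big(a_{iy}+4a_{iy}^2\big)+\frac{\ln(eN)}M .$$

This lemma is a deterministic variant of Bansal's (2019) combination of iterated and randomized rounding. Our proof follows the potential method of Levy et al. (2017) and Bansal et al. (2022).

> **Algorithm 1: Blackwell forecasting with few random bits.**
> Set $n=\max\{M,\lceil2\varepsilon^{-2}\ln N\rceil\}$ and $\Lambda=\min\{L,\sqrt M\}$. In each round:
> 1. Form $S$ as in Section 2, and start a fresh run of exponential weights on $\mathcal Y_0$.
> 2. For $i=1,\dots,n$, let $\nu_i$ be the current distribution of that run. Compute $p_i$ and $g_i$ from $\nu_i$ by (2). Update the weights with the gains $G_i(y)=S(p_i,y)+g_i(y)^2/(2L\ell)$.
> 3. Let $u_i$ list the values of $S(p_i,\cdot)-g_i$, which is constant on each cell. Apply Lemma 5.2 with $a_{iy}=g_i(y)/(8\Lambda\ell)$.
> 4. Issue candidate $p_i$ with probability $\lambda_i$.

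## 6 Related Work

Classical calibration requires randomization (Oakes, 1985; Foster and Vohra, 1998). For binary outcomes, a lottery on two forecasts suffices (Foster, 1999). Continuous notions admit deterministic forecasters (Kakade and Foster, 2008; Vovk et al., 2005; Marx et al., 2025). Foster and Hart (2021) explain this division as the difference between minimax and fixed-point arguments. Hazan and Kakade (2012) prove computational hardness of weak calibration. Exponential query bounds for fixed points go back to Hirsch et al. (1989); see also Rubinstein (2016).

Noarov et al. (2023) obtain efficient randomized forecasters by simulating Nature with a no-regret learner. Step 2 of our algorithm uses this idea and adds the margin. Zhang et al. (2025) solve expected variational inequalities, which include (1) on a finite outcome space, in polynomial time. Farina and Perdomo (2026) use them for general online multicalibration. These works do not minimize randomness.

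To achieve error $\varepsilon$ in (1), exponential weights uses $O(\varepsilon^{-2}\log N)$ forecasts. The analysis of mirror-prox (Nemirovski, 2004) gives $O(L\varepsilon^{-1}\log N)$, and Carathéodory's theorem gives $N+1$. On $[0,1]$ the best of these is of order $1/\varepsilon$, while Proposition 4.1 gives $\tilde O(\varepsilon^{-1/2})$.

The closest lower bounds concern sparse equilibria (Foster et al., 2023; Anagnostides et al., 2024). Most recently, Golowich and Platanos (2026) proved PPAD-hardness of coarse correlated equilibria that mix any fixed number of product distributions in three-player games. Their hardness extends to sparsity $\exp((\log N)^a)$ for $a<1$, where $N$ is the size of the game. That result concerns explicit games and the size of one mixture. Ours is a black-box bound that matches an algorithm at polynomial lottery sizes and counts coins across all rounds.

Hiding a chain of random vectors is a standard device in optimization lower bounds (Nemirovski and Yudin, 1983; Woodworth and Srebro, 2016). Our use of it is also inspired by Lipschitz maps without approximate fixed points in infinite dimensions (Lin and Sternfeld, 1985).

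## 7 Conclusion

The covering radii of the outcome space determine how much randomness an efficient, general-purpose calibrated forecaster needs. Slightly above $\log_2k^*(\varepsilon)$ bits per round, one polynomial-time algorithm handles every admissible payoff. Below that level, the number of queries required grows doubly exponentially in the number of bits saved.

**Limitations.** The lower bound concerns black-box forecasters, so particular payoffs may still have efficient deterministic oracles. It allows Nature unlimited computation, and against a bounded Nature a pseudorandom generator could replace fresh coins. Our algorithm is polynomial in the size of a net, which grows exponentially with $q$. We have not optimized its running time or tested it empirically. Discontinuous measures such as the binned expected calibration error are outside our conditions.

## A Proofs

### A.1 Proof of Lemma 5.1

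If $L=\infty$ or $\ell=0$, then $p=\nu$ and the claim is the hypothesis. Otherwise we work in $L^2(\nu)$, where $R_\nu$ is an orthogonal projection.

Since $|g^0|\le\ell$ and $L\ge1$, we have $p\ge0$. Since $g^0$ has mean zero on each cell, $p$ and $\nu$ give each cell the same mass. Thus $p$ is a distribution, and transporting mass within cells gives
$$W(p,\nu)\le\frac\ell2\|p-\nu\|_1=\frac{\mathbb E_\nu|g^0|}{2L}\le\frac{\|g^0\|_\nu}{2L}.$$
By Condition 3,
$$\|g-g^0\|_\nu\le\|S(p,\cdot)-S(\nu,\cdot)\|_\infty\le\tfrac12\|g^0\|_\nu .$$
Hence $2\langle g,g^0\rangle_\nu=\|g\|_\nu^2+\|g^0\|_\nu^2-\|g-g^0\|_\nu^2\ge\|g\|_\nu^2$. Also $\langle g^0,S(p,\cdot)\rangle_\nu=\langle g^0,g\rangle_\nu$, because $g^0$ lies in the range of $R_\nu$. Therefore
$$0\ge\mathbb E_pS(p,\cdot)=\mathbb E_\nu S(p,\cdot)+\frac{\langle g^0,g\rangle_\nu}{L\ell}\ge\mathbb E_\nu S(p,\cdot)+\frac{\|g\|_\nu^2}{2L\ell}.\qquad\blacksquare$$

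### A.2 Proof of Lemma 5.2

We move a point $z\in[0,1]^n$, starting from $z^0=(M/n,\dots,M/n)$. Define
$$f_y(z)=\sum_i\big(a_{iy}z_i+4a_{iy}^2z_i(1-z_i)\big),\qquad E_y(z)=e^{f_y(z)-f_y(z^0)},\qquad\Gamma=\sum_yE_y .$$
Let $I=\{i:0<z_i<1\}$. We take steps as long as $|I|>2M+4$.

*The direction.* We have $|\partial_if_y|\le2|a_{iy}|$. On the coordinates in $I$, the Hessian of $\Gamma$ is $H-8P$, where
$$H=\sum_yE_y\nabla f_y\nabla f_y^\top\succeq0,\qquad P=\mathrm{diag}\Big(\sum_yE_ya_{iy}^2\Big),\qquad H_{ii}\le4P_{ii}.$$
Rows with $P_{ii}=0$ vanish. On the other coordinates, $P^{-1/2}HP^{-1/2}$ has trace at most $4|I|$, so at most $|I|/2$ of its eigenvalues exceed 8. By Sylvester's law of inertia, $H-8P$ has at most $|I|/2$ positive eigenvalues.

Consider the vectors $v$ supported on $I$ with
$$\sum_iv_iu_i=0,\qquad\sum_iv_i=0,\qquad\langle v,z\rangle=0 .$$
They form a space of dimension at least $|I|-M-2>|I|/2$. This space therefore contains a unit vector $v$ with $v^\top\nabla^2\Gamma\,v\le0$, and symmetric Gaussian elimination finds one. Choose its sign so that $\langle\nabla\Gamma,v\rangle\le0$. Move to $z+sv$, where $s$ is the largest number in $(0,n^{-3}]$ that keeps the point in the cube.

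*The change in potential.* Write $\chi=f_y(z+sv)-f_y(z)=s\phi_1+s^2\phi_2$. Here $|\phi_1|\le\sqrt n/2$ and $|\phi_2|\le1/4$, so $|\chi|\le s\sqrt n\le1$. The inequality $e^\chi\le1+\chi+\chi^2/2+|\chi|^3/2$ gives
$$e^\chi\le1+s\phi_1+s^2(\phi_2+\phi_1^2/2)+n^{3/2}s^3 .$$
Multiply by $E_y(z)$ and sum over $y$. The terms of order $s$ and $s^2$ become $s\langle\nabla\Gamma,v\rangle$ and $\frac{s^2}2v^\top\nabla^2\Gamma\,v$, and both are nonpositive. Thus $\Gamma(z+sv)\le(1+n^{3/2}s^3)\Gamma(z)$.

*Termination.* Each step raises $\|z\|_2^2\le n$ by $s^2$, so $\sum s^2\le n$. There are at most $n^7$ steps of full length. Each shorter step removes a coordinate from $I$, so there are at most $n$ of those. At the end,
$$\Gamma\le N\exp(n^{3/2}\cdot n^{-3}\cdot n)\le eN .$$

The final $z$ sums to $M$. It therefore has at most $M$ entries equal to 1, in addition to at most $2M+4$ fractional entries. Set $\lambda=z/M$. The steps preserve $\sum_iz_iu_i$, which gives the required equality. Finally,
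$$\sum_ia_{iy}z_i\le f_y(z)\le f_y(z^0)+\ln(eN)\le\frac Mn\sum_i(a_{iy}+4a_{iy}^2)+\ln(eN).\qquad\blacksquare$$

### A.3 Proof of Propositions 4.1 and 4.4

Proposition 4.1 is the case $\mathcal C=\{0\}$. Let $s_t$ be the sum of the first $t$ payoffs. In round $t$, take $h$ to be the unit vector along $s_{t-1}-\mathrm{proj}_{\mathcal C}(s_{t-1})$, or $0$ if this difference vanishes. Then $h$ lies in the polar cone of $\mathcal C$, so the hypothesis of Lemma 5.1 holds.

*The lottery.* Each gain function $G_i$ has range of length at most $3/2$. Exponential weights therefore has average regret at most $\frac32\sqrt{\ln N/(2n)}\le\varepsilon$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Lemma 5.1 gives $\mathbb E_{\nu_i}G_i\le0$. Hence, for every $y\in\mathcal Y_0$,
$$\frac1n\sum_i\Big(S(p_i,y)+\frac{g_i(y)^2}{2L\ell}\Big)\le\varepsilon. \tag{3}$$

Multiply the inequality in Lemma 5.2 by $8\Lambda\ell$, and add the equality for the cell of $y$. This gives
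$$\sum_i\lambda_iS(p_i,y)\le\frac1n\sum_i\Big(S(p_i,y)+\frac{g_i(y)^2}{2\Lambda\ell}\Big)+\frac{8\Lambda\ell\ln(eN)}M .$$
When $\ell=0$, the equality alone gives the same bound.

Note that $\Lambda\ell/M=4\Psi(M)$. If $\Lambda=L$, the average on the right is at most $\varepsilon$ by (3). If $\Lambda=\sqrt M$, then (3) and $|g_i|\le\ell$ bound it by $\varepsilon+\ell/(2\sqrt M)=\varepsilon+2\Psi(M)$. Passing from $\mathcal Y_0$ to $\mathcal Y$ costs another $\varepsilon$, by Condition 2. So (1) holds with
$$\gamma=2\varepsilon+34\,\Psi(M)\ln(eN).$$

*Miscalibration.* Let $d_t=\mathrm{dist}(s_t,\mathcal C)$. Comparing $s_t$ with the projection of $s_{t-1}$ gives $d_t^2\le d_{t-1}^2+2d_{t-1}S(p_t,y_t)+1$. Given the past and $x_t$, the outcome is independent of the draw, so $S(p_t,y_t)$ has conditional mean at most $\gamma$. Thus $c_t=(\mathbb Ed_t^2)^{1/2}$ satisfies $c_t^2\le(c_{t-1}+\gamma)^2+1$. By induction, $c_t\le\gamma t+\sqrt t$. Dividing by $T$ proves the bound.

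*Coins.* Suppose the lottery has $k\le7M$ atoms. Split $[0,1]$ into intervals with the corresponding lengths, and reveal binary digits of a uniform variable until its interval is determined. More than $j$ digits are needed with probability at most $\min\{1,k2^{-j}\}$. Summing over $j\ge0$ bounds the expected number by $\log_2k+3\le\log_2M+6$. $\blacksquare$

### A.4 Two Lemmas for the Lower Bound

From here on, $n=2^D-1$. The first lemma selects a few low coordinates of a vector in a Lipschitz way, and never looks more than one place past the last high coordinate.

**Lemma A.1.** *There is a map $\sigma$ from $\mathbb R^{n-1}$ to probability vectors on $\{1,\dots,n\}$ with the following properties.*

1. *$\sigma(\xi)$ has at most $D$ nonzero entries.*
2. *If $j<n$ and $\sigma_j(\xi)>0$, then $\xi_j\le3$.*
3. *If $\xi_j\le1$ for all $j\ge i$, then $\sigma(\xi)$ is supported on $\{1,\dots,i\}$, and it is unchanged when those coordinates are set to zero.*
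4. *$\|\sigma(\xi)-\sigma(\xi')\|_1\le4D\|\xi-\xi'\|_\infty$.*

*Proof.* For real $s$, let $J_\xi(s)=1+\max(\{0\}\cup\{j:\xi_j>s\})$. For $u\ge0$, consider the integer interval
$$I_\xi(u)=[J_\xi(2+u),\,J_\xi(2-u)].$$
It is nonempty and grows with $u$. Every nonempty interval of positive integers has a unique element divisible by the highest power of 2. Call this element $j_\xi(u)$. Let $\sigma(\xi)$ be the law of $j_\xi(U)$, with $U$ uniform on $[0,1]$.

As $u$ increases, $j_\xi(u)$ changes only when its power of 2 increases. It therefore has at most $D-1$ breakpoints, which proves property 1. For $u\le1$ we have $j_\xi(u)\ge J_\xi(3)$, which proves property 2. Property 3 holds because all thresholds used are at least 1.

For property 4, let $\delta=\|\xi-\xi'\|_\infty$. For $u\ge\delta$,
$$I_\xi(u-\delta)\subseteq I_{\xi'}(u)\subseteq I_\xi(u+\delta).$$
Hence $j_{\xi'}(u)=j_\xi(u)$ unless $u<\delta$ or $u$ is within $\delta$ of a breakpoint of $j_\xi$. These exceptions have measure at most $2D\delta$. $\blacksquare$

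**Lemma A.2.** *Let $\theta>0$ and $d\ge23D/\theta^2$, and let $V$ be a $d\times n$ matrix of independent uniform signs. With probability at least $1/2$, every probability vector $a$ satisfies*
$$\|Va\|_1/d\ge\|a\|_2/\sqrt2-\theta. \tag{4}$$

*Proof.* Khintchine's inequality (Szarek, 1976) gives $\mathbb E\|Va\|_1/d\ge\|a\|_2/\sqrt2$. Let $Z\ge0$ be the supremum of $(\mathbb E\|Va\|_1-\|Va\|_1)/d$ over $a\ge0$ with $\|a\|_1\le1$. Let $\zeta_1,\dots,\zeta_d$ be further independent signs. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991), followed by the sub-Gaussian maximal inequality, give
$$\mathbb EZ\le\frac2d\,\mathbb E\max\Big\{0,\ \max_{j\le n}\sum_{s\le d}\zeta_sV_{sj}\Big\}\le2\sqrt{\frac{2\ln(n+1)}d}\le\frac\theta2 .$$
Markov's inequality completes the proof. $\blacksquare$

### A.5 Proof of Proposition 4.2

We may assume $r_K>0$, since otherwise the zero payoff suffices. Set
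$$\theta=\frac{2^{-b/2}}{7\sqrt{2D}},\qquad\tau=\frac\theta{4D},\qquad d=\lfloor K/2\rfloor .$$
The assumption on $K$ gives $d\ge23D/\theta^2$ and $\theta^2/D\ge51/K$.

**Step 1: The payoff.** Farthest-point traversal gives $2d$ points $y_{s,\pm}$, for $s\le d$, at pairwise distance at least $r_K$. Define $w:\mathcal Y\to\mathbb R^d$ by
$$w_s(y)=\Big(1-\frac{2\rho(y,y_{s,+})}{r_K}\Big)_+-\Big(1-\frac{2\rho(y,y_{s,-})}{r_K}\Big)_+ .$$
At each point, at most one of these $2d$ bumps is nonzero. So $\|w\|_1\le1$, and $w$ is $(4/r_K)$-Lipschitz into $\ell_1$. The values $w(y_{s,\pm})$ are the vertices of the $\ell_1$ unit ball. The mean $m(p)=\mathbb E_pw$ satisfies $\|m(p)-m(p')\|_1\le4W(p,p')/r_K$.

Draw $V$ as in Lemma A.2, with columns $v_1,\dots,v_n$. For $m\in\mathbb R^d$ and $j<n$, define
$$\Phi(m)=\tau\sum_{s\le d}\ln\cosh\frac{m_s}\tau,\qquad\xi_j(m)=\frac{\langle v_j,m\rangle-\Phi(m)}\theta,\qquad F(m)=V\sigma(\xi(m))-\nabla\Phi(m).$$

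The function $\Phi$ is convex and nonnegative, and its gradient has entries $\tanh(m_s/\tau)$. Hence $\|F\|_\infty\le2$. From $\ell_1$ to $\ell_\infty$, the map $\xi$ is $(2/\theta)$-Lipschitz and $\nabla\Phi$ is $(1/\tau)$-Lipschitz. By property 4, $F$ is $(12D/\theta)$-Lipschitz in these norms. Set
$$\pi(p,y)=\alpha\,\langle F(m(p)),\,w(y)-m(p)\rangle,\qquad\alpha=r_K\min\Big\{\frac18,\ \frac{L\theta}{104D}\Big\}.$$

This payoff is consistent. Its Lipschitz constant in $y$ is at most $8\alpha/r_K\le1$. Its Lipschitz constant in $p$ is at most $\alpha(24D/\theta+2)\cdot4/r_K\le L$. It is therefore admissible for every $V$.

Since $\theta^2/D\ge51/K$, we have $\alpha\theta\ge\Psi(K)/3$. It remains to force $\mathbb E\bar\pi_T\ge\alpha\theta$.

**Step 2: Truncated payoffs.** For $i<n$, define $F_i$ and $\pi_i$ like $F$ and $\pi$, but with $\xi_j$ replaced by zero for all $j\ge i$. By property 3, they depend only on $v_1,\dots,v_i$.

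Call a forecast $p$ *$i$-good* if $\xi_j(m(p))<1$ for all $j\ge i$. This condition is open. By property 3, $\pi$ and $\pi_i$ agree in a neighborhood of every $i$-good forecast.

For any fixed $m$ we have $\mathbb Ee^{\langle v_j,m\rangle/\tau}=e^{\Phi(m)/\tau}$. Markov's inequality then gives
$$\Pr[\xi_j(m)\ge1]\le e^{-\theta/\tau}=e^{-4D}. \tag{5}$$

**Step 3: A single round.** Suppose $V$ satisfies (4). Let $\lambda$ be a countably supported distribution over forecasts, and write $\|\lambda\|_2^2=\sum_p\lambda(p)^2$. We claim that some $y\in\{y_{s,\pm}\}$ satisfies
$$\mathbb E_{p\sim\lambda}\frac{\pi_i(p,y)}\alpha\ge\frac{\|\lambda\|_2}{\sqrt{2D}}-5\theta-\lambda(p\text{ is not }i\text{-good}). \tag{6}$$

Write $m=m(p)$, and let $\sigma_p$ be the probability vector that appears in $F_i(m)$. If $p$ is $i$-good, properties 2 and 3 give $\langle V\sigma_p,m\rangle\le\Phi(m)+3\theta$. For every $p$ we have $\langle V\sigma_p,m\rangle\le1$. Convexity gives $-\langle\nabla\Phi(m),z-m\rangle\ge\Phi(m)-\Phi(z)$. Thus, for every $z\in\mathbb R^d$,
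$$\langle F_i(m),z-m\rangle\ge\langle V\sigma_p,z\rangle-\Phi(z)-3\theta-\mathbf 1\{p\text{ is not }i\text{-good}\}. \tag{7}$$

Let $a=\mathbb E_{p\sim\lambda}\sigma_p$. Each $\sigma_p$ is a probability vector with at most $D$ nonzero entries, so
$$\|a\|_2^2\ge\sum_p\lambda(p)^2\|\sigma_p\|_2^2\ge\|\lambda\|_2^2/D .$$
Take $z=\mathrm{sign}(Va)/d$. By (4), $\langle Va,z\rangle\ge\|\lambda\|_2/\sqrt{2D}-\theta$. Since $\ln\cosh u\le u^2/2$, we also have $\Phi(z)\le1/(2d\tau)\le\theta$.

Now average (7) over $p\sim\lambda$. The left side is affine in $z$, and $z$ lies in the convex hull of the points $w(y_{s,\pm})$. One of these points therefore gives (6).

**Step 4: An auxiliary game.** By padding, assume that Forecaster makes exactly $Q$ queries per round. Count each issued forecast as one more query, and number all queries consecutively. The forecast $p_t$ is then query number $i_t=t(Q+1)<n$.

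In the auxiliary game, query $i$ is answered using $\pi_i$. Nature's play is defined recursively. With $V$ fixed, let $\lambda_t$ be the conditional law of $p_t$ given $p_1,\dots,p_{t-1}$, taken over Forecaster's coins. This law has countable support. Nature plays the first $y_t\in\{y_{s,\pm}\}$ that maximizes $\mathbb E_{p\sim\lambda_t}\pi_{i_t}(p,y_t)$. On histories of probability zero it plays $y_{1,+}$.

By induction on $i$, query $i$ is a function of the coins and of $v_1,\dots,v_{i-1}$. Indeed, every earlier answer uses only these columns. So does every outcome $y_t$ with $i_t<i$, because $\lambda_t$ and $\pi_{i_t}$ do.

Consequently (5) applies to query $i$ for each $j\ge i$. Let $\mathcal B$ be the event that, for some $i$, query $i$ is not $i$-good. A union bound gives $\Pr[\mathcal B]\le n^2e^{-4D}\le2^{-3D}$. By Lemma A.2, we can now fix a matrix $V$ that satisfies (4) and has
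$$\beta:=\Pr[\mathcal B\mid V]\le2^{1-3D}.$$

**Step 5: Counting coins.** Let $B'$ be the number of tosses in a run of the auxiliary game. Every coin sequence that begins with the same $B'$ tosses produces the same forecasts. Hence $\prod_t\lambda_t(p_t)\ge2^{-B'}$.

Jensen's inequality gives $\|\lambda_t\|_2\ge\mathbb E[\lambda_t(p_t)^{1/2}\mid p_1,\dots,p_{t-1}]$. The inequality of arithmetic and geometric means then gives
$$\mathbb E\,\frac1T\sum_t\|\lambda_t\|_2\ge\mathbb E\prod_t\lambda_t(p_t)^{1/(2T)}\ge\mathbb E\,2^{-B'/(2T)} .$$
Combining this with (6), the auxiliary game satisfies
$$\mathbb E\,\frac1{\alpha T}\sum_t\pi_{i_t}(p_t,y_t)\ge\frac{\mathbb E\,2^{-B'/(2T)}}{\sqrt{2D}}-5\theta-\beta. \tag{8}$$

**Step 6: The real game.** Use the payoff $\pi$ for the fixed $V$. Let Nature apply the same function of past forecasts as in the auxiliary game, and run both games on the same coins. By Step 2 and induction on the queries, the two runs coincide outside $\mathcal B$.

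Let $B$ be the number of tosses in the real game. The payoff is admissible, so $\mathbb EB\le bT$. By Jensen's inequality,
$$\mathbb E\,2^{-B'/(2T)}\ge\mathbb E\,2^{-B/(2T)}-\beta\ge2^{-b/2}-\beta .$$
Both $|\pi|$ and $|\pi_i|$ are at most $4\alpha$. The expected average payoffs of the two games therefore differ by at most $8\alpha\beta$. With (8), this gives
$$\frac{\mathbb E\bar\pi_T}\alpha\ge\frac{2^{-b/2}}{\sqrt{2D}}-5\theta-10\beta=2\theta-10\beta\ge\theta .$$
The last step uses $\beta\le2^{1-3D}$ and $D\ge b+10$. $\blacksquare$

### A.6 Proof of Theorem 4.3

Write $k^*=k^*(\varepsilon)$. Since $r_k$ is nonincreasing,
$$\Psi(jk)\le\Psi(k)/\sqrt j\qquad\text{for all integers }j,k\ge1. \tag{9}$$
Also $\Psi(T)\le T^{-1/2}\le\varepsilon$, so $k^*\le T$.

(a) Apply Proposition 4.1 with $M=k^*\lceil34\ln(eN)\rceil^2$. By (9), $34\,\Psi(M)\ln(eN)\le\varepsilon$, so the expected miscalibration is at most $4\varepsilon$. The running time is polynomial in $N$ and $T$, and $b\le\log_2M+6$.

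(b) We may assume $b\le\log_2k^*\le\log_2T$. Then $D\le13\log_2(T(Q+1))$. Apply Proposition 4.2 with $K=\lceil5000\cdot2^bD^2\rceil$. The assumed guarantee forces $\Psi(K)\le3A\varepsilon$. By (9),
$$k^*\le\lceil9A^2\rceil K=O\big(A^2\,2^b\log_2^2(T(Q+1))\big).$$
Taking logarithms proves the claim. $\blacksquare$
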